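# The Exact Price Of Slow Parameter Drift In Adaptive Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear quadratic control of an unknown system whose matrices move as a random walk with step size $\sigma$. This is the classical dual control problem: since knowledge of the system keeps expiring, the input must regulate the state and probe the dynamics indefinitely. Existing dynamic regret bounds give an excess cost of order $\sigma^{2/5}$ per step, and to our knowledge even the optimal order has been unknown. We solve the problem to first order as $\sigma\to0$. The optimal excess cost is $(\bar\Psi+o(1))\sigma^{2/3}$, and we obtain $\bar\Psi$ in closed form, in all dimensions, from the spectrum of a matrix built from the Riccati solution. The lower bound holds for every controller. An explicit controller matches it, and can do so without knowing $\sigma$. Both bounds rest on the global system operator, which Kozdoba, Moroshko, Mannor and Crammer used for variance estimation in dynamic regression.

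## 1 Introduction

In adaptive linear quadratic control, a learner observes a *state* $x_t\in\mathbb R^n$, chooses an *input* $u_t\in\mathbb R^m$, and pays a quadratic cost. The next state is a noisy linear function of $z_t=(x_t,u_t)\in\mathbb R^d$, $d=n+m$, with unknown coefficients. If the coefficients are fixed, the cost of learning them is sublinear in time. If they keep moving, learning never ends, and it has a positive price per step. Our aim is to compute that price.

We work with the model

$$x_{t+1}=\Theta_tz_t+w_t,\qquad \Theta_t=[A_t\ \ B_t],\qquad x_0=0,\tag{1}$$

$$\Theta_{t+1}=\mathrm{Fold}(\Theta_t+\sigma H_t).\tag{2}$$

All entries of the vectors $w_t$ and the matrices $H_t$ are independent standard Gaussians. The parameters live in a known box $\mathcal D\subset\mathbb R^{n\times d}$ with nonempty interior, and Fold reflects each entry back into its interval. The matrix $\Theta_0$ is uniform on $\mathcal D$, which makes $\Theta_t$ stationary. A controller $\pi$ computes $u_t$ from $x_0,\dots,x_t$ and an independent random seed. For known $Q,R\succ0$, its cost is

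$$J_\sigma(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\left(x_t^\top Qx_t+u_t^\top Ru_t\right).\tag{3}$$

The benchmark $J_0$ is the optimal cost of a known, frozen system $\Theta$, averaged over $\Theta\in\mathcal D$.

Two features of this model deserve comment. First, it is a basic instance of *dual control* (Feldbaum, 1960; Åström and Wittenmark, 1971), or of Bayesian reinforcement learning in a changing environment. The optimal controller solves a Bellman equation over posterior distributions, for which no explicit solution is known. Second, (1)–(2) is a dynamic linear regression whose regressors are chosen by the learner. Good regulation puts these regressors close to the subspace $u=Kx$, where the regression is degenerate. The learner must therefore pay for information.

In this paper we prove that

$$\inf_\pi J_\sigma(\pi)=J_0+\big(\bar\Psi+o(1)\big)\sigma^{2/3}\qquad(\sigma\to0),\tag{4}$$

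with the explicit constant $\bar\Psi>0$ defined in Section 3. The matching controller combines a Kalman filter with white probing noise of a specific covariance. It spends one third of its excess cost on probing and two thirds on the remaining error in its feedback gain.

The method comes from Kozdoba et al. (2022). To estimate the noise variances of a dynamic regression, they consider the single operator that maps all drift increments to all observations, and they control it for arbitrary regressors through the discrete Laplacian. Their paper does not involve control. Its viewpoint is useful here because an inequality that holds for every regressor sequence also holds for the sequence produced by any feedback law. We prove inequalities of this kind with sharp constants, and use them in place of the Bellman equation.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 explains the argument and states the main results. Section 5 states the operator estimates, and Section 6 works out an example. Complete proofs appear in the Supplementary Material.

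## 2 Literature

For background on dual control see Wittenmark (1995), and for its relation to reinforcement learning see Klenske and Hennig (2016).

Work related to (4) falls into three groups.

(i) *Stochastic adaptive control and tracking.* Åström and Wittenmark (1971) derived the dynamic program for Gauss–Markov parameters. Small instances of such programs have been solved numerically (Åström and Helmersson, 1986). Stability under random parameter variation was studied by Meyn and Caines (1987) and Guo (1990). For stationary regressors with a fixed covariance $M\succ0$, the slow drift tracking covariance $\sigma M^{-1/2}$ is classical (Ljung and Gunnarsson, 1990). Ravikanth and Meyn (1999) gave performance limits of order $\sigma$ for identification and adaptive control.

(ii) *Regret for a fixed unknown system.* Here the optimal order is $\sqrt T$ (Abbasi-Yadkori and Szepesvári, 2011; Mania et al., 2019; Simchowitz and Foster, 2020). The obstruction is that some parameter changes are invisible under optimal feedback and yet change the optimal gain (Polderman, 1986; Ziemann and Sandberg, 2022; Liu, 2026). We take these directions, and the derivative formula (10), from Simchowitz and Foster. Wang and Janson (2021) found exact asymptotics for one particular controller. Input noise and a fallback to a stabilizing gain are standard devices in this literature, and we use both.

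(iii) *Regret for changing systems.* The closest result is that of Luo et al. (2022). Given stabilizing gains, they obtain dynamic regret $\tilde O(V_T^{2/5}T^{3/5})$ for parameter paths of total variation $V_T$, and they show that this is optimal for that class. Minasyan et al. (2021) treat adversarial disturbances, and Fiechtner and Blanchet (2026) treat drift in the disturbance distribution. In dynamic pricing, Keskin and Zeevi (2017) found a cube root dependence on quadratic variation, which is the analogue of our exponent.

These results do not determine (4). In our problem the regressor covariance degenerates as $\sigma\to0$, and an arbitrary controller need not produce stationary regressors, so the formulas of group (i) do not apply. Group (ii) has no drift. A random walk has $V_T\asymp\sigma T$, so the bound of Luo et al. gives $\sigma^{2/5}$ per step, up to logarithms. We improve this to $\sigma^{2/3}$ for the random walk model, and show that neither the exponent nor the leading constant can be improved further.

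## 3 Notation

We write $|\cdot|$ for the Euclidean and Frobenius norms, and $|x|_M^2=x^\top Mx$. The operator and nuclear norms are $\|\cdot\|_{op}$ and $\|\cdot\|_{nuc}$. For a random variable, $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$.

As is customary, we assume that a stabilizing gain is available. Specifically, there are a known $K_0$, a matrix $P_0\succ0$ and a number $\gamma<1$ such that

$$|(A+BK_0)x|_{P_0}\le\gamma|x|_{P_0}\quad\text{for all }x\text{ and all }[A\ B]\in\mathcal D.\tag{5}$$

For $\Theta=[A\ B]\in\mathcal D$, let $P$ be the stabilizing solution of the discrete algebraic Riccati equation, and set

$$G=R+B^\top PB,\qquad K=-G^{-1}B^\top PA,\qquad F=A+BK,\qquad \Sigma=\sum_{j\ge0}F^j(F^j)^\top.$$

These are smooth functions of $\Theta$ near $\mathcal D$, by the implicit function theorem (see Simchowitz and Foster, 2020). They satisfy

$$P=Q+K^\top RK+F^\top PF,\qquad RK+B^\top PF=0.\tag{6}$$

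In particular, after increasing $\gamma<1$, we have $|Fx|_P\le\gamma|x|_P$ on $\mathcal D$. The benchmark $J_0$ is the average of $\operatorname{tr}P$ over $\mathcal D$. The derivative of $K$ in the direction $\Xi$ is denoted $K'[\Xi]$.

The constant in (4) is built from

$$\kappa=\operatorname{tr}(PF\Sigma F^\top P),\qquad \Lambda=G^{1/2}(I+KK^\top)G^{1/2},\qquad \Psi_\varepsilon=3\Big(\frac{\kappa+\varepsilon}{2}\Big)^{2/3}\operatorname{tr}\Lambda^{-1/3}.\tag{7}$$

Let $\bar\Psi_\varepsilon$ be the average of $\Psi_\varepsilon$ over $\mathcal D$, and write $\Psi=\Psi_0$, $\bar\Psi=\bar\Psi_0$.

Let $U=[-K\ \ I]^\top\in\mathbb R^{d\times m}$. Let $o_1,\dots,o_m$ be orthonormal eigenvectors of $\Lambda$ with eigenvalues $\nu_j$, and put $c_j=G^{1/2}o_j$. Then

$$|v|_G^2=\sum_j\langle c_j,v\rangle^2,\qquad c_i^\top G^{-1}c_j=\delta_{ij},\qquad \langle Uc_i,Uc_j\rangle=\nu_j\delta_{ij}.\tag{8}$$

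Constants $C$ may depend on the problem data and on parameters declared fixed. They never depend on $\sigma$, on time, or on the controller. The symbol $o(\cdot)$ refers to $\sigma\to0$, with the same uniformity.

## 4 Overview of the approach

We first express the excess cost through the input errors

$$\rho_t=|u_t-K(\Theta_t)x_t|^2_{G(\Theta_t)}.$$

By Lemma 4, every controller of finite cost satisfies

$$\liminf_T\frac1T\sum_{t<T}\mathbb E\rho_t-C\sigma J_\sigma(\pi)\ \le\ J_\sigma(\pi)-J_0\ \le\ \limsup_T\frac1T\sum_{t<T}\mathbb E\rho_t+C\sigma J_\sigma(\pi).\tag{9}$$

Next, consider changing $\Theta$ by $p(Uc_j)^\top$, where $p\in\mathbb R^n$. This changes the next state by $p\langle c_j,u-Kx\rangle$, which vanishes under optimal feedback. It nevertheless changes the optimal gain. By Lemma 5,

$$\big\langle c_i,K'[p(Uc_j)^\top]x\big\rangle=-\delta_{ij}\langle p,PFx\rangle.\tag{10}$$

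The following heuristic suggests the answer. Add noise to the input, with variance $\sigma^{2/3}v_j$ in the coordinate $\langle c_j,\cdot\rangle$. If the classical tracking formula remained valid, (8) and (10) would give an excess cost of

$$\sigma^{2/3}\sum_j\Big(v_j+\frac{\kappa}{\sqrt{\nu_jv_j}}\Big).\tag{11}$$

The minimum of (11) is $\sigma^{2/3}\Psi$, attained at $v_j=(\kappa/2)^{2/3}\nu_j^{-1/3}$.

This calculation leaves out several ways in which a controller might do better. It could probe in bursts, or only when its posterior calls for it. Also, over the memory of the filter, about $\sigma^{-4/3}$ steps, the estimated gain moves by about $\sigma^{1/3}$. That is as large as the probing signal, and it might supply information for free. The lower bound shows that none of this helps to first order. We test the global operator on parameter paths that turn along with a smoothed version of the estimated gain, so that only deliberate probing can detect them.

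For the upper bound, fix $\varepsilon\ge0$ such that $\kappa+\varepsilon>0$ on $\mathcal D$, and define the probing covariance

$$V(\Theta)=\Big(\frac{\kappa+\varepsilon}{2}\Big)^{2/3}G^{-1/2}\Lambda^{-1/3}G^{-1/2}.\tag{12}$$

With $y_s=x_{s+1}$ and $\Gamma_0=0$, the Kalman recursion for the parameters is

$$\bar\Theta_{s+1}=\bar\Theta_s+\frac{(y_s-\bar\Theta_sz_s)z_s^\top\Gamma_s}{1+z_s^\top\Gamma_sz_s},\qquad \Gamma_{s+1}=\Gamma_s-\frac{\Gamma_sz_sz_s^\top\Gamma_s}{1+z_s^\top\Gamma_sz_s}+\sigma^2I.\tag{13}$$

This filter ignores reflections, so Algorithm 1 checks its output against a cruder pilot estimate.

---

**Algorithm 1: Spectral Probing Controller**

**Input:** A drift level $\hat\sigma\le1/3$. Set $\lambda=\log(1/\hat\sigma)$, $L=\lceil\hat\sigma^{-4/3}\rceil$ and $W=\lceil\hat\sigma^{-3/2}\rceil$.

At times $t<W$, set $\check\Theta_t$ and $\hat\Theta_t$ to the center of $\mathcal D$ and go to step 4.

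1. With all sums over $t-L\le s<t$, compute
$$\check B=\frac1L\sum x_{s+1}\xi_s^\top N_s^{-1},\qquad \check A=\Big(\sum(x_{s+1}-\check Bu_s)x_s^\top\Big)\Big(\sum x_sx_s^\top\Big)^{+}.$$
Let $\check\Theta_t$ be the point of $\mathcal D$ nearest to $[\check A\ \check B]$.
2. Run (13), with $\hat\sigma$ in place of $\sigma$, on the last $W$ transitions, starting from the center of $\mathcal D$. Call the result $\Theta_t^\circ$.
3. If $\Theta^\circ_t\in\mathcal D$ and $|\Theta^\circ_t-\check\Theta_t|\le\hat\sigma^{1/4}$, set $\hat\Theta_t=\Theta_t^\circ$. Otherwise set $\hat\Theta_t=\check\Theta_t$.
4. If $|x_t|_{P(\hat\Theta_t)}\le\lambda$, set $\tilde K_t=K(\hat\Theta_t)$. Otherwise set $\tilde K_t=K_0$.
5. Draw $\xi_t\sim N(0,I_m)$ and play $u_t=\tilde K_tx_t+N_t\xi_t$, where $N_t=\hat\sigma^{1/3}V(\check\Theta_t)^{1/2}$.

---

**Theorem 1.** *Consider the system (1)–(2) under assumption (5). Then*

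$$\inf_\pi J_\sigma(\pi)\ge J_0+(\bar\Psi-o(1))\sigma^{2/3},\tag{14}$$

*where the infimum includes controllers that know $\sigma$. If $|\hat\sigma/\sigma-1|\le\sigma^{1/3}$, then Algorithm 1 satisfies*

$$J_\sigma(\pi)\le J_0+(\bar\Psi_\varepsilon+o(1))\sigma^{2/3}.\tag{15}$$

*Since $\varepsilon>0$ may be arbitrarily small, (4) holds.*

The drift level can be learned along the way.

**Corollary 2.** *For each admissible $\varepsilon$ there is a single controller, not depending on $\sigma$, that satisfies (15).*

We comment on the quantities in these bounds. By (6), $\kappa=0$ exactly when $A=0$. Hence $\bar\Psi>0$, and one may take $\varepsilon=0$ unless $\mathcal D$ contains a system with $A=0$.

The factor $\kappa$ measures how strongly invisible parameter changes affect the optimal input. The matrix $\Lambda$ combines the price $G$ of input errors with the factor $I+KK^\top$, which is specific to drifting systems. It appears because the increments of the closed loop matrix $A_t+B_tK$ can be tracked without probing, and they reveal part of the increments of $B_t$.

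Unit noise variance is only a normalization. A known variance $\eta^2$ multiplies the optimal cost by $\eta^2$.

## 5 Properties of $O_zS$ under feedback

Away from the boundary of $\mathcal D$, and over a limited window, our system coincides with the regression

$$y_s=(\Theta+\Delta_s)z_s+w_s,\qquad \Delta_s=\sigma\sum_{r<s}H_r,\qquad s\ge0.\tag{16}$$

In this section $\Theta$ is known, and $z_s$ is any measurable function of $y_0,\dots,y_{s-1}$. Let $\mathcal G_t$ be the sigma-field generated by $y_0,\dots,y_{t-1}$.

A *path* is a sequence $\theta_0=0,\theta_1,\dots,\theta_t\in\mathbb R^d$. Following Kozdoba et al. (2022), let $S$ map the increments of a path to the path itself, and let $O_z\theta=(\langle\theta_s,z_s\rangle)_{s<t}$. Each coordinate of the residuals $y_s-\Theta z_s$ then has the form $\sigma O_zSh+w$. We associate with this operator the energy

$$\mathcal E(\theta)=\sigma^{-2}|S^{-1}\theta|^2+|O_z\theta|^2=\sigma^{-2}\sum_{s<t}|\theta_{s+1}-\theta_s|^2+\sum_{s<t}\langle\theta_s,z_s\rangle^2.\tag{17}$$

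The first term is the quadratic form of the discrete Laplacian. For a path $\Xi$ of $n\times d$ matrices, $\mathcal E(\Xi)$ is the sum of the energies of its rows.

We use the following estimate of Kozdoba et al. (2022, Lemma 4), valid for all regressors and $t\ge2$:

$$\|O_zS\|_{nuc}\le C\,t\log t\,\max_{s<t}|z_s|.\tag{18}$$

It holds because $\|O_z\|_{op}\le\max|z_s|$, while the $i$-th singular value of scalar summation is at most $Ct/i$.

**Theorem 3.** *Let $\bar\Theta_s,\Gamma_s$ be given by (13), with $\bar\Theta_0=\Theta$, and let $t\ge1$.*

*(a) Given $\mathcal G_t$, the matrix $\Theta+\Delta_t$ is Gaussian with mean $\bar\Theta_t$, and its rows are independent with covariance $\Gamma_t$. For every linear functional $\phi$,*

$$\operatorname{Var}(\phi(\Delta_t)\mid\mathcal G_t)=\max_\Xi\big\{2\phi(\Xi_t)-\mathcal E(\Xi)\big\}.\tag{19}$$

*(b) Suppose the regressors extend to $-\ell<s<t$ so that $|z_s|\le\zeta$, and $\frac1\ell\sum_{j=0}^{\ell-1}z_{s-j}z_{s-j}^\top\succeq M\succ0$ for $0\le s<t$. Then for all $s\le t$,*

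$$\Gamma_s\preceq\sigma(1+3\sigma\zeta\ell)M^{-1/2}.$$

*(c) If $\|\Gamma_s\|_{op}\le g$ for all $s\le t$, then changing $\bar\Theta_0$ by $E$ changes $\bar\Theta_t$ by a matrix of squared norm at most $g\sigma^{-2}(1-\sigma^2/g)^{t-1}|E|^2$.*

*(d) Let $\bar\Theta'_t,\Gamma'_t$ be computed with $\hat\sigma$ in place of $\sigma$, and let $\hat h=\mathbb E[(H_s)_{s<t}\mid\mathcal G_t]$. Then*

$$|\bar\Theta'_t-\bar\Theta_t|^2\le\Big(\frac{\hat\sigma}{\sigma}-\frac{\sigma}{\hat\sigma}\Big)^2\|\Gamma_t'\|_{op}|\hat h|^2,\qquad \mathbb E|\hat h|^2\le n\,\mathbb E\min\{t,\sigma\|O_zS\|_{nuc}\}.$$

The conditional Gaussianity in (a) is classical (Åström and Wittenmark, 1971; Chen et al., 1989). What matters for us is that (19) holds for each realization of the regressors. We may therefore insert a test path that depends on the whole trajectory. Part (b) gives the sharp tracking constant for nonstationary, ill conditioned regressors. Parts (c) and (d) allow the filter to use a wrong initial value and a slightly wrong drift level.

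## 6 An Example

For $n=m=1$, formula (7) reads

$$\Psi=3\left(\frac{P^4F^4}{4(1-F^2)^2\,G\,(1+K^2)}\right)^{1/3}.$$

Consider the integrator $A=B=Q=R=1$. Here $P=(1+\sqrt5)/2$, $K=-1/P$ and $F=1/P^2$. This gives $\kappa=1/\sqrt5$, $\Lambda=(5+\sqrt5)/2$ and $\Psi\approx0.72$. On a small box around this system, the optimal excess cost is thus asymptotically about $0.72\,\sigma^{2/3}$. Algorithm 1 injects noise of variance about $0.092\,\sigma^{2/3}$, which accounts for $0.24\,\sigma^{2/3}$ of it. These values are evaluations of (7) and (12), not simulation results.

## 7 Conclusion And Future Work

We have determined the leading term of the optimal cost of dual control for a slowly drifting linear system, and given a controller that matches it. Both the cost and the probing covariance are described by the spectrum of $\Lambda$.

The result is asymptotic in $\sigma$ and concerns long run average cost. It assumes a known stabilizing gain and isotropic Gaussian drift. If only some entries drift, the invisible directions may disappear and the exponent may change. Classifying such cases, and treating partially observed states, are natural next questions.

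---

# Supplementary Material

## A Outline

Section B proves (9) and (10), and Section C proves Theorem 3. The two halves of Theorem 1 are proved in Sections D and E, and Corollary 2 in Section F. Throughout, $\sigma$ is sufficiently small.

Call an event *overwhelming* if its complement has probability at most $C_p\sigma^p$ for every $p$. We use the following standard facts.

- An intersection of polynomially many (in $1/\sigma$) uniformly overwhelming events is overwhelming.
- If $\|Z\|_p\le C_pa$ for all $p$, then $\{|Z|\le a\sigma^{-\delta}\}$ is overwhelming for each fixed $\delta>0$.
- If $\|Z\|_2$ is polynomial in $1/\sigma$, its expectation off an overwhelming event is *negligible*, meaning $O(\sigma^p)$ for all $p$.
- For $p\ge2$, a sum of $j$ martingale differences, each of $L^p$ norm at most $a$, has $L^p$ norm at most $C_pa\sqrt j$ (Burkholder's inequality).

By symmetry of the steps, the chain (2) has the law of Fold applied to an unreflected Gaussian walk. Since Fold is 1-Lipschitz, for any initial condition,

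$$\|\Theta_s-\Theta_r\|_p\le C_p\sigma\sqrt{|s-r|}.\tag{20}$$

For fixed $\sigma$, the transition density is symmetric and is bounded above and away from zero. Hence the density of $\Theta_t$ converges to the uniform one geometrically, in the supremum norm, from any starting point.

Finally, given a reference system with closed loop matrix $F$, and a number $\lambda\sim\log(1/\sigma)$, we put

$$k=\lceil\lambda^2\rceil,\qquad \tilde x_s=\sum_{j=1}^kF^{j-1}w_{s-j},\tag{21}$$

with $w_r=0$ for $r<0$. For $s\ge k$, the covariance of $\tilde x_s$ is at most $\Sigma$ and equals $\Sigma-o(1)$.

## B Identities for the cost and the gain

**Lemma 4.** *Every controller with $J_\sigma(\pi)<\infty$ satisfies (9).*

*Proof.* Write $P_t=P(\Theta_t)$ within this proof. Completing the square with (6) gives

$$|x_t|_Q^2+|u_t|_R^2+|\Theta_tz_t|_{P_t}^2=|x_t|_{P_t}^2+\rho_t.$$

By stationarity, $\mathbb E|x_{t+1}|^2_{P_t}=\mathbb E|\Theta_tz_t|_{P_t}^2+J_0$. The expected cost of the first $T$ steps is therefore

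$$TJ_0+\sum_{t<T}\mathbb E\rho_t-\mathbb E|x_T|^2_{P_{T-1}}+\sum_{t=1}^{T-1}\mathbb E\,x_t^\top(P_t-P_{t-1})x_t.$$

We have $|P_t-P_{t-1}|\le C\sigma|H_{t-1}|$, and $H_{t-1}$ is independent of $x_t$. So the last sum is at most $C\sigma\sum_{t<T}\mathbb E|x_t|_Q^2$ in absolute value. Dropping the terminal term gives the upper bound. For the lower bound, pass to a subsequence along which $\mathbb E|x_T|^2$ is bounded. One exists because the cost is finite. ∎

**Lemma 5.** *For $E\in\mathbb R^{n\times m}$ we have $K'[EU^\top]=-G^{-1}E^\top PF$. In particular, (10) holds.*

*Proof.* In this direction $A'=-EK$ and $B'=E$, so $F'=BK'$. Differentiating the first identity in (6), and using the second, gives $P'=F^\top P'F$. Since $F$ is stable, $P'=0$. Differentiating the second identity now gives $GK'+E^\top PF=0$. For (10), take $E=pc_j^\top$ and use (8). ∎

## C Proof of Theorem 3

*(a)* The joint density of $\Delta_1,\dots,\Delta_t$ and $y_0,\dots,y_{t-1}$ is proportional to

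$$\exp\Big(-\frac1{2\sigma^2}\sum_{s<t}|\Delta_{s+1}-\Delta_s|^2-\frac12\sum_{s<t}|y_s-(\Theta+\Delta_s)z_s|^2\Big).$$

Once the observations are fixed, so are the regressors. The posterior is thus the same as for deterministic regressors. It is Gaussian with precision form $\mathcal E$, and its last marginal is computed by (13). Formula (19) is the variational formula for the inverse of a positive definite form. For a single row we also obtain

$$v^\top\Gamma_t^{-1}v=\min\{\mathcal E(\theta):\theta_t=v\}.\tag{22}$$

*(b)* Take a path $\theta$, extend it by zero to negative times, and let $h=S^{-1}\theta$ be its increments. For $0\le j<\ell$, writing $\theta_s=\theta_{s-j}+(\theta_s-\theta_{s-j})$ gives

$$\Big(\sum_{s<t}\langle\theta_s,z_{s-j}\rangle^2\Big)^{1/2}\le|O_z\theta|+\zeta\ell|h|.$$

Averaging the squares over $j$ shows that $(\sum_{s<t}\theta_s^\top M\theta_s)^{1/2}$ obeys the same bound. Since $\|M\|_{op}\le\zeta^2$, telescoping and Cauchy–Schwarz yield

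$$\begin{aligned}\theta_t^\top M^{1/2}\theta_t&=\sum_{s<t}\big(2h_s^\top M^{1/2}\theta_s+h_s^\top M^{1/2}h_s\big)\\&\le2|h||O_z\theta|+3\zeta\ell|h|^2\le\sigma(1+3\sigma\zeta\ell)\,\mathcal E(\theta).\end{aligned}$$

By (22), $M^{1/2}\preceq\sigma(1+3\sigma\zeta\ell)\Gamma_t^{-1}$. Inverting gives the claim at time $t$, and the same proof applies at earlier times.

*(c)* This is the usual Lyapunov argument for Kalman filters (cf. Guo, 1990). Put $\Gamma_s^+=\Gamma_{s+1}-\sigma^2I$, so that $\Gamma_s^+\preceq\Gamma_s$. A row $e_s$ of the difference of the two filters satisfies $e_1=e_0$, and $e_{s+1}=\Gamma_s^+\Gamma_s^{-1}e_s$ for $s\ge1$. Since $\Gamma_s^+\preceq(1-\sigma^2/g)\Gamma_{s+1}$,

$$e_{s+1}^\top\Gamma_{s+1}^{-1}e_{s+1}\le(1-\sigma^2/g)\,e_s^\top\Gamma_s^{-1}\Gamma_s^+\Gamma_s^{-1}e_s\le(1-\sigma^2/g)\,e_s^\top\Gamma_s^{-1}e_s.$$

Iterate from $\Gamma_1=\sigma^2I$ and sum over the rows.

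*(d)* Put $Z=O_zS$, and let $y$ be the vector of residuals in one coordinate. The posterior mean of the increments of the corresponding row is $f_\sigma=(\sigma^{-2}I+Z^\top Z)^{-1}Z^\top y$. Hence

$$f_{\hat\sigma}-f_\sigma=(\sigma^{-2}-\hat\sigma^{-2})(\hat\sigma^{-2}I+Z^\top Z)^{-1}f_\sigma.$$

The energy of the path $S(f_{\hat\sigma}-f_\sigma)$, computed with $\hat\sigma$, is therefore at most $(\hat\sigma/\sigma-\sigma/\hat\sigma)^2|f_\sigma/\sigma|^2$. Applying (22) and summing over the rows proves the first inequality.

Let $s_i$ be the singular values of $Z$, of which at most $t$ are nonzero. By the law of total variance,

$$\mathbb E|\hat h|^2=ndt-n\,\mathbb E\operatorname{tr}(I+\sigma^2Z^\top Z)^{-1}=n\,\mathbb E\sum_i\frac{\sigma^2s_i^2}{1+\sigma^2s_i^2}.$$

Each summand is at most $\min\{1,\sigma s_i\}$. ∎

## D Proof of Theorem 1: the lower bound

In this section $\lambda=\log(1/\sigma)$, $L=\sigma^{-4/3}$ and $W=\lceil\sigma^{-3/2}\rceil$. Fix $\delta>0$. Let $\mathcal D_\delta$ consist of the systems in $\mathcal D$ that have $\kappa\ge\delta$ and lie at distance at least $\delta$ from the boundary.

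**Proposition 6.** *Start the system from a known $\Theta_0=\Theta\in\mathcal D_\delta$ and a state with $|x_0|\le\lambda$. Uniformly over these initial conditions and over deterministic controllers,*

$$\sum_{s<W}\mathbb E\rho_s\ge W\sigma^{2/3}\big(\Psi(\Theta)-o(1)\big).$$

*Proof.* All Riccati quantities without an argument are evaluated at $\Theta$, and time sums run over $[0,W)$ unless stated otherwise. We may assume that $\sum\mathbb E\rho_s\le CW\sigma^{2/3}$, since otherwise there is nothing to prove.

**Step 1: An auxiliary system.** Run the same controller, with the same noises, on the unreflected system (16). Let $\tau$ be the first time at which the state-input pair has norm above $1/\sigma$. From time $\tau$ on, replace this pair by zero. Write $z_s=(x_s,u_s)$ for the resulting regressors, and $z_s^*=(x_s^*,u_s^*)$ for those of the real system. The losses $\rho_s$ always refer to the real system.

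Theorem 3 applies to the auxiliary system. Put $\hat\Delta_s=\mathbb E[\Delta_s\mid\mathcal G_s]$. Since $\|\hat\Delta_s\|_p\le\|\Delta_s\|_p\le C_p\sigma^{1/4}$, the event

$$\Omega=\big\{|\Delta_s|\le\sigma^{1/5},\ |\hat\Delta_s|\le\sigma^{1/5},\ |w_s|\le\lambda\ \text{ for all }s\le W\big\}$$

is overwhelming. Every auxiliary variable below has polynomially bounded moments, so its contribution off $\Omega$ is negligible. On $\Omega$ no reflection occurs, $z_s=z_s^*$ for $s<\tau$, and $|\tilde x_s|\le C\lambda$.

On $\Omega$ the real state satisfies

$$x^*_{s+1}=Fx^*_s+w_s+O\big(\rho_s^{1/2}+\sigma^{1/5}|x_s^*|\big).$$

Apply Young's convolution inequality with $\|F^j\|_{op}\le C\gamma^j$, bound $|x_s^*|$ by $|x_s^*-\tilde x_s|+C\lambda$, and absorb the small term into the left side. On $\Omega$ this gives

$$\sum|x_s^*-\tilde x_s|^2\le C\Big(\sum\rho_s+W\sigma^{2/5}\lambda^2\Big),\qquad \sum|z_s^*|^2\le C\Big(\sum\rho_s+W\lambda^2\Big).$$

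By Markov's inequality, $\mathbb P(\Omega,\ \tau<W)\le C\sigma^2W\lambda^2\le C\sigma^{1/2}\lambda^2$. Consequently,

$$\sum\mathbb E|x_s-\tilde x_s|^2\le CW\sigma^{2/5}\lambda^2,\qquad \sum\mathbb E|x_s|^2\le CW.\tag{23}$$

**Step 2: Separating probing from estimation.** Put $e_s=u_s-(K+K'[\Delta_s])x_s$. It vanishes for $s\ge\tau$. On $\Omega$, Taylor's theorem gives $|e_s|_G\le(1+o(1))\rho_s^{1/2}+C\sigma^{2/5}|x_s|$. By (8) and (23),

$$\sum\mathbb E\rho_s\ge\sum_{j=1}^m\sum_s\mathbb E\langle c_j,e_s\rangle^2-o(W\sigma^{2/3}).\tag{24}$$

Fix $j$, and write $c=c_j$, $\nu=\nu_j$. Define

$$\hat K_s=K+K'[\hat\Delta_s],\qquad v_s=u_s-\hat K_sx_s,\qquad \phi_t(\Xi)=\langle c,K'[\Xi]x_t\rangle.$$

Since $z_t$ is $\mathcal G_t$-measurable,

$$\sum_t\mathbb E\langle c,e_t\rangle^2=\Pi+\sum_t\mathbb E\operatorname{Var}(\phi_t(\Delta_t)\mid\mathcal G_t),\qquad \Pi:=\sum_s\mathbb E\langle c,v_s\rangle^2.\tag{25}$$

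**Step 3: Smoothing the gain.** The process $\hat K_s$ is a $\mathcal G_s$-martingale, so $\sum\mathbb E|\hat K_{s+1}-\hat K_s|^2\le C\sigma^2W$. Define

$$\bar K_0=K,\qquad D_s=\hat K_s-\bar K_s,\qquad \bar K_{s+1}=\bar K_s+\sigma D_s.$$

Then $D_0=0$ and $D_{s+1}=(1-\sigma)D_s+(\hat K_{s+1}-\hat K_s)$. Orthogonality of martingale increments gives the first of the bounds

$$\sum\mathbb E|D_s|^2\le CW\sigma,\qquad \sum\mathbb E|D_sx_s|^2\le CW\sigma^{4/5}\lambda^2.\tag{26}$$

For the second, note that $\bar K_s$ is a convex combination of earlier values of $\hat K$. On $\Omega$, both $|\bar K_s-K|$ and $|D_s|$ are therefore at most $C\sigma^{1/5}$. Thus $|D_sx_s|\le C\lambda|D_s|+C\sigma^{1/5}|x_s-\tilde x_s|$ on $\Omega$, and (23) applies.

**Step 4: The test path.** Fix $\beta\in(0,1)$. Let $a$ be a smooth function on $[0,\infty)$ that vanishes on $[1/\beta,\infty)$ and satisfies $\kappa\int a^2\le(1-\beta)^2$. Put $\alpha_r=\sigma^{2/3}a(r/L)$. Riemann sums give

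$$\sum_{r\ge0}\alpha_r^2=\int a^2+o(1),\qquad \sigma^{-2}\sum_{r\ge0}(\alpha_{r+1}-\alpha_r)^2=\sigma^{2/3}\Big(\int a'^2+o(1)\Big).\tag{27}$$

Let $p_t=PF\tilde x_t$ and $U_s=[-\bar K_s\ \ I]^\top$. For each $t\in[L/\beta,W)$, we insert into (19) the path

$$\Xi_s=-\alpha_{t-s}\,p_t(U_sc)^\top,\qquad 0\le s\le t.$$

It starts at zero, as required. There are $(1-o(1))W$ such times $t$, and sums over $t$ in this step are restricted to them. For these $t$ we have $\kappa-o(1)\le\mathbb E|p_t|^2\le\kappa$, and $|p_t|\le C\lambda$ on $\Omega$.

*Linear term.* By (10),

$$\phi_t(\Xi_t)=\alpha_0\big(\langle p_t,PFx_t\rangle+O(|\bar K_t-K||p_t||x_t|)\big).$$

By (23), its expectation summed over $t$ equals $W\sigma^{2/3}(\kappa a(0)+o(1))$.

*Laplacian term.* We have

$$\Xi_s-\Xi_{s+1}=(\alpha_{t-s-1}-\alpha_{t-s})\,p_t(U_{s+1}c)^\top+\alpha_{t-s}\,p_t\big((U_{s+1}-U_s)c\big)^\top.$$

Apply $\sigma^{-2}\sum_t\sum_{s<t}\mathbb E|\cdot|^2$ to each summand. On $\Omega$, $|U_{s+1}c|^2=\nu+o(1)$, so by (27) the first gives $W\sigma^{2/3}(\kappa\nu\int a'^2+o(1))$. Since $|U_{s+1}-U_s|=\sigma|D_s|$, by (26) the second gives at most $C\lambda^2W\sigma$. By the triangle inequality, the total is $W\sigma^{2/3}(\kappa\nu\int a'^2+o(1))$.

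*Observation term.* We have

$$\Xi_sz_s=-\alpha_{t-s}\,p_t\big(\langle c,v_s\rangle+\langle c,D_sx_s\rangle\big).$$

Apply $\sum_t\sum_{s<t}\mathbb E|\cdot|^2$ to each summand. By (26), the second gives at most $CW\sigma^{4/5}\lambda^4$.

For the first, observe that $p_t$ depends only on $w_{t-k},\dots,w_{t-1}$. It is therefore independent of $v_s$ when $s\le t-k$. The remaining lags, fewer than $k$, have total weight at most $Ck\lambda^2\sigma^{4/3}=o(1)$ on $\Omega$. Up to a negligible error, the first summand thus gives at most $(\kappa\int a^2+o(1))\Pi$. Since $\kappa\int a^2\le(1-\beta)^2$, the whole observation term is at most $\Pi+o(W\sigma^{2/3})$.

Now combine the three estimates with (19) and (25). The probing cost $\Pi$ cancels, leaving

$$\sum_{t<W}\mathbb E\langle c,e_t\rangle^2\ge W\sigma^{2/3}\Big(2\kappa a(0)-\kappa\nu\int a'^2-o(1)\Big).\tag{28}$$

**Step 5: Choice of the profile.** Let $a_0=(2/(\nu\kappa))^{1/3}$ and $a_*(r)=a_0e^{-\kappa a_0^2r/2}$. Then $\kappa\int a_*^2=1$ and $\int a_*'^2=\kappa a_0^4/4$, so

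$$2\kappa a_*(0)-\kappa\nu\int a_*'^2=\tfrac32\kappa a_0=3(\kappa/2)^{2/3}\nu^{-1/3}.$$

Take $a(r)=(1-\beta)\chi(\beta r)a_*(r)$, where $\chi$ is a fixed smooth cutoff with values in $[0,1]$, equal to $1$ near zero and to $0$ on $[1,\infty)$. On $\mathcal D_\delta$ the numbers $\kappa$ and $\nu$ stay in a compact subset of $(0,\infty)$, so all estimates are uniform. Let $\sigma\to0$ and then $\beta\to0$ in (28), and sum over $j$ in (24). ∎

To deduce (14), we may assume that $J_\sigma(\pi)\le J_0+1$. For each time $t_0$, condition on the controller's seed and on all states and parameters up to $t_0$. Proposition 6 applies to the next $W$ steps whenever $\Theta_{t_0}\in\mathcal D_\delta$ and $|x_{t_0}|\le\lambda$. The long run average of $\mathbb P(|x_{t_0}|>\lambda)$ is at most $C/\lambda^2$, and each time lies in at most $W$ windows. Therefore

$$\liminf_T\frac1T\sum_{t<T}\mathbb E\rho_t\ge\sigma^{2/3}\Big(\mathbb E\big[\Psi(\Theta_0)\mathbf 1_{\Theta_0\in\mathcal D_\delta}\big]-o(1)\Big).$$

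The expectation tends to $\bar\Psi$ as $\delta\to0$. Together with (9), this proves (14). ∎

## E Proof of Theorem 1: the upper bound

In this section $\lambda,L,W$ are those of Algorithm 1. Whatever the values of the estimates, (5) and step 4 give

$$|x_{s+1}|_{P_0}\le\gamma|x_s|_{P_0}+C(\lambda+|w_s|+|\xi_s|),\qquad\text{hence}\qquad \|z_s\|_p\le C_p(\lambda+\gamma^s|x_0|).\tag{29}$$

In particular $J_\sigma(\pi)\le C\lambda^2$. By (9), the bound (15) reduces to the following statement.

**Proposition 7.** *Let $|\hat\sigma/\sigma-1|\le\sigma^{1/3}$, and start Algorithm 1 from any $\Theta_0\in\mathcal D$ and any $x_0$. There is a time $t_\sigma$, independent of these choices, such that for all $t\ge t_\sigma+C\log(1+|x_0|)$,*

$$\mathbb E\rho_t\le(\bar\Psi_\varepsilon+o(1))\sigma^{2/3}.$$

*Proof.* Choose $t_\sigma$ and $C$ so that $t\ge4W$ and, for $s\ge t-3W$, we have $\gamma^s|x_0|\le1$ and the density of $\Theta_s$ is at most $1+\sigma$ times the uniform density. Put $t_0=t-W$ and $\ell=\lceil\sigma^{-4/5}\rceil$. Quantities without an argument are evaluated at $\Theta=\Theta_{t_0}$.

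**Step 1: A good event.** Let $z_r^0=(x_r,\tilde K_rx_r)$. Let $\Omega$ be the event that the following hold for all $s\in[t-2W,t]$.

1. $|w_s|+|\xi_s|\le\lambda^{2/3}$, $|x_s|\le1/\sigma$ and $|\Theta_s-\Theta|\le\sigma^{1/5}$. For $s\ge t_0$, also $|\sigma\sum_{t_0\le r<s}H_r|\le\sigma^{1/5}$.
2. $\sum_{s-j\le r<s}x_rx_r^\top\succeq\frac j2I$ for $j\in\{\ell,L\}$.
3. $\big|\sum_{s-\ell\le r<s}\big(z_rz_r^\top-z_r^0z_r^{0\top}-\operatorname{diag}(0,N_r^2)\big)\big|\le\ell\sigma^{7/10}$.
4. $|\check\Theta_s-\Theta_s|\le\sigma^{3/10}$.

We claim that $\Omega$ is overwhelming. Item 1 follows from Gaussian tails, (20) and (29).

For item 2, the conditional mean of $x_rx_r^\top$ before $w_{r-1}$ is drawn is at least $I$, and the centered sum has $L^p$ norm at most $C_p\lambda^2\sqrt j$.

The summands in item 3 are centered over $\xi_r$ and have $L^p$ norm at most $C_p\sigma^{1/3}\lambda$. Their sum thus has norm at most $C_p\ell\sigma^{11/15}\lambda$.

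For item 4, the matrices $x_{r+1}\xi_r^\top N_r^{-1}-B_r$ are martingale differences with $L^p$ norm at most $C_p\sigma^{-1/3}\lambda$. With (20), this gives $\|\check B-B_s\|_p\le C_p\sigma^{1/3}\lambda$. When item 2 holds,

$$|\check A-A_s|\le\frac2L\Big|\sum_{s-L\le r<s}\big((A_r-A_s)x_r+(B_r-\check B)u_r+w_r\big)x_r^\top\Big|.$$

The right side has $L^p$ norm at most $C_p\sigma^{1/3}\lambda^3$, by Hölder's inequality for the first two terms and Burkholder's for the third. Projection onto $\mathcal D$ does not increase the error, so the claim follows.

By step 3 of the algorithm, on $\Omega$ we also have

$$|\hat\Theta_s-\Theta_s|\le2\sigma^{1/4}\qquad\text{for }s\in[t-2W,t].\tag{30}$$

**Step 2: The fallback is inactive.** Work on $\Omega$. If $K_0$ is used for $k$ consecutive steps from time $t-2W$, the state then has norm at most $C\gamma^k/\sigma+C\lambda^{2/3}=o(\lambda)$. So the test in step 4 is passed at some time in $[t-2W,\,t-2W+k]$. Whenever it is passed at a time $s$, (30) gives

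$$x_{s+1}=Fx_s+w_s+O(\sigma^{1/5}\lambda).$$

Since $|Fx|_P\le\gamma|x|_P$, and the matrices $P(\hat\Theta_s)$ all equal $P+o(1)$, the test is passed again at time $s+1$. Hence, for $s\in[t_0-\ell,t]$,

$$\tilde K_s=K(\hat\Theta_s)=K+O(\sigma^{1/5}),\qquad |z_s|\le C\lambda,\qquad |x_t-\tilde x_t|\le C\sigma^{1/5}\lambda.\tag{31}$$

**Step 3: The filter covariance.** Fix $\mu\ge1$. Define $M\succ0$ by

$$\theta^\top M\theta=\mu|a+K^\top b|^2+b^\top Vb,\qquad \theta=(a,b)\in\mathbb R^n\times\mathbb R^m.$$

Consider any $\ell$ consecutive times in $[t_0-\ell,t)$. By item 2 and (31), on $\Omega$,

$$\frac1\ell\sum\langle\theta,z_r^0\rangle^2\ge\tfrac14|a+K^\top b|^2-o(1)|b|^2.$$

The left side is nonnegative, so the inequality survives multiplying the right side by $4\mu\sigma^{2/3}\le1$. Also $N_r^2=\sigma^{2/3}(V+o(1))$, by uniform continuity of $V$. Item 3 now gives

$$\frac1\ell\sum z_rz_r^\top\succeq(1-o(1))\sigma^{2/3}M.$$

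Apply Theorem 3(b), noting that $\sigma\lambda\ell\to0$. On $\Omega$, every covariance of the filter started at $t_0$, whether computed with $\sigma$ or with $\hat\sigma$, satisfies

$$\Gamma\preceq(1+1/\mu)\,\sigma^{2/3}M^{-1/2}.\tag{32}$$

**Step 4: Comparison with the exact posterior.** Let $\mathcal I$ be the event that $\Theta$ is at distance at least $2\sigma^{1/5}$ from the boundary of $\mathcal D$. Then $\mathbb P(\mathcal I^c)\le C\sigma^{1/5}$.

From time $t_0$, run a second copy of the system without reflections, using the same noises and the same controller. The copies coincide on $\Omega\cap\mathcal I$. Conditionally on the past at $t_0$ and on all the $\xi_s$, Theorem 3 applies to the unreflected copy. Let $\bar\Theta$ and $\Gamma$ be its posterior mean and row covariance at time $t$.

The estimate $\Theta_t^\circ$ differs from $\bar\Theta$ in its initial value and in its drift level. By (32) and Theorem 3(c), the effect of the initial value is negligible on $\Omega\cap\mathcal I$, because $W\sigma^{4/3}\asymp\sigma^{-1/6}$. For the drift level, Theorem 3(d), (18) and (31) give

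$$\mathbb E\,\mathbf 1_{\mathcal I}|\hat h|^2\le C\sigma\lambda W\log W\le C\sigma^{-1/2}\lambda^2.$$

Since $(\hat\sigma/\sigma-\sigma/\hat\sigma)^2\le C\sigma^{2/3}$, Theorem 3(d) and (32) yield the first of the bounds

$$\mathbb E\,\mathbf 1_{\Omega\cap\mathcal I}|\Theta_t^\circ-\bar\Theta|^2\le C\sigma^{5/6}\lambda^2,\qquad \mathbb E\,\mathbf 1_{\Omega\cap\mathcal I}|\bar\Theta-\Theta_t|^2\le C\sigma^{2/3}.\tag{33}$$

For the second, enlarge $\Omega\cap\mathcal I$ to the event $\mathcal A$ that $\mathcal I$ holds and the unreflected copy satisfies (32) and $|x_t|\le C\lambda$. This event is determined by the conditioning and the observations, so Theorem 3(a) applies on it.

The same enlargement gives a sharper estimate for the gain. Let $q(x,\Gamma)=\mathbb E_Z|K'[Z]x|_G^2$, where $Z$ has independent $N(0,\Gamma)$ rows. This is a nonnegative quadratic form in $x$, and it is linear and increasing in $\Gamma$. By Theorem 3(a), (31) and (32),

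$$\begin{aligned}\mathbb E\,\mathbf 1_{\Omega\cap\mathcal I}\big|K'[\bar\Theta-\Theta_t]x_t\big|_G^2&\le\mathbb E\,\mathbf 1_{\mathcal A}\,q(x_t,\Gamma)\\&\le(1+1/\mu)\sigma^{2/3}\big(\mathbb E\,q(\tilde x_t,M^{-1/2})+o(1)\big).\end{aligned}\tag{34}$$

The middle expression refers to the unreflected copy, and its part on $\mathcal A\setminus\Omega$ is negligible.

**Step 5: The cost.** Averaging over $\xi_t$ gives

$$\mathbb E\rho_t=\mathbb EY+\sigma^{2/3}\big(\mathbb E\operatorname{tr}(GV)+o(1)\big),\qquad Y=\big|(\tilde K_t-K(\Theta_t))x_t\big|^2_{G(\Theta_t)}.$$

The contribution of $\Omega^c$ to $\mathbb EY$ is negligible by (29). That of $\Omega\cap\mathcal I^c$ is at most $C\sigma^{1/2}\lambda^2\sigma^{1/5}=o(\sigma^{2/3})$ by (30).

On $\Omega\cap\mathcal I$, step 3 of the algorithm can reject $\Theta_t^\circ$ only if $|\Theta_t^\circ-\Theta_t|\ge\sigma^{1/4}/2$. By (33), this has probability at most $C\sigma^{1/6}$. The pilot estimate is then used, and $Y\le C\sigma^{3/5}\lambda^2$. This case also contributes $o(\sigma^{2/3})$.

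In the remaining case, Taylor's theorem and (30) give

$$Y^{1/2}\le(1+o(1))\big|K'[\bar\Theta-\Theta_t]x_t\big|_G+C\lambda\big(|\Theta_t^\circ-\bar\Theta|+\sigma^{9/20}\big).$$

Let $x\sim N(0,\Sigma)$ given $\Theta$. From (33) and (34) we conclude that

$$\sigma^{-2/3}\,\mathbb E\rho_t\le\mathbb E\operatorname{tr}(GV)+(1+1/\mu)\,\mathbb E\,q(x,M^{-1/2})+o(1).\tag{35}$$

The algorithm does not depend on $\mu$, so we may send $\mu\to\infty$ after $\sigma\to0$. Put $v_j=((\kappa+\varepsilon)/2)^{2/3}\nu_j^{-1/3}$. Then $V^{-1}=\sum_jc_jc_j^\top/v_j$ and $\operatorname{tr}(GV)=\sum_jv_j$. From the definition of $M$,

$$M^{-1}=\mu^{-1}\operatorname{diag}(I_n,0)+UV^{-1}U^\top.$$

By (8) and continuity of the matrix square root, uniformly on $\mathcal D$,

$$M^{-1/2}\longrightarrow\sum_j(\nu_jv_j)^{-1/2}(Uc_j)(Uc_j)^\top.$$

A matrix with this row covariance can be written as $\sum_j(\nu_jv_j)^{-1/4}g_j(Uc_j)^\top$, with independent $g_j\sim N(0,I_n)$. By (8) and (10), the limit of $q(x,M^{-1/2})$ is therefore $|PFx|^2\sum_j(\nu_jv_j)^{-1/2}$. Given $\Theta$, the mean of $|PFx|^2$ is $\kappa$. The integrand in (35) thus tends to

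$$\sum_j\Big(v_j+\frac{\kappa}{\sqrt{\nu_jv_j}}\Big)\le3\sum_jv_j=\Psi_\varepsilon(\Theta).$$

Averaging over $\Theta$ completes the proof. ∎

## F Proof of Corollary 2

We turn one entry of $B_t$ into a scalar dynamic regression. As in Kozdoba et al. (2022), we then combine two quadratic statistics so that the observation noise cancels. For long run average cost, products at lags one and two suffice.

The controller works in epochs $i=3,4,\dots$. Epoch $i$ opens with $i+2$ calibration steps, in which $u_t=K_0x_t+\omega_te_1$. Here the $\omega_t$ are independent random signs and $e_1$ is the first coordinate vector. Let $b_t=(B_t)_{11}$ and

$$Y_t=\omega_t(x_{t+1})_1=b_t+\eta_t.$$

Because of the signs, the $\eta_t$ are martingale differences even conditionally on the entire parameter path. Indexing the calibration steps from 1, compute

$$Z_i=\frac2i\sum_{t=1}^iY_t(Y_{t+1}-Y_{t+2}).$$

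Let $\hat\sigma_i^2$ be $Z_i$ clipped to $[i^{-2},1/9]$. The epoch ends with $i^2$ steps of Algorithm 1, started afresh with input $\hat\sigma_i$. The recursion in (29) gives $\|z_t\|_p\le C_p\log i$ throughout epoch $i$.

By the martingale property and stationarity,

$$\mathbb EZ_i=2\,\mathbb E\,b_0(b_1-b_2)=\mathbb E(b_2-b_0)^2-\mathbb E(b_1-b_0)^2=\sigma^2+O(\sigma^3).$$

The last equality holds because a reflection within two steps requires the uniform variable $b_0$ to lie within $\sigma(|H_0|+|H_1|)$ of an endpoint.

Now fix a small $\sigma$ and let $i\to\infty$, allowing the constants in $O(\cdot)$ to depend on $\sigma$. The terms of $Z_i$ that contain some $\eta_t$ form a fixed number of martingale averages. The remaining term is an average of a bounded function along a geometrically mixing chain. Hence $\operatorname{Var}Z_i=O(i^{-1}\log^4i)$.

By Chebyshev's inequality, outside an event of probability $O(i^{-1}\log^4i)$, we have $|\hat\sigma_i/\sigma-1|\le\sigma^{1/3}$ and Algorithm 1 starts from a state of norm at most $i$. Conditionally on such a start, Proposition 7 and the bound $\mathbb E|z_t|^2\le C\log^2(1/\sigma)$ apply to all but $O(\log i)$ of its steps.

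The calibration and the initial steps contribute $O(i\log^2i)$ to $\sum_t\mathbb E|z_t|^2$. By Cauchy–Schwarz, the exceptional event contributes $O(i^{3/2}\log^4i)$. Both are vanishing fractions of the epoch length. An unfinished epoch contributes $O(i^2\log^2i)$, a vanishing fraction of the elapsed time.

Since $\rho_t\le C|z_t|^2$, none of these terms affects the long run averages. Thus $J_\sigma(\pi)\le C\log^2(1/\sigma)$, and the long run average of $\mathbb E\rho_t$ is at most $(\bar\Psi_\varepsilon+o(1))\sigma^{2/3}$. The claim follows from (9). ∎
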